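# Optimal Global Convergence of Alternating Gradient Descent-Ascent with Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating gradient descent-ascent (Alt-GDA) has the optimal $O(\kappa)$ iteration complexity near the equilibrium of a strongly convex-strongly concave (SCSC) game. For nonlinear coupling, the best published global bound is $O(\kappa^{3/2})$. We show that the global rate is governed by the *degree* of the coupling. If the coupling is a polynomial of degree $D$ in the variable of just one player, unmodified Alt-GDA has complexity $O(D\kappa)$, in every dimension and under arbitrary convex constraints. Without strong convexity, its averages converge at rate $O(D/T)$. In particular, the alternating Arrow–Hurwicz method solves smooth convex programs with nonlinear constraints at rate $O(1/T)$. For analytic coupling we prove the near-optimal bound $O(\kappa\log\kappa)$, and with $p$ bounded derivatives we prove $O(\kappa^{1+1/(2p)})$. Explicit cycles show that these three bounds are tight up to factors of order $(\log D)^{3/2}$, $(\log\log\kappa)^{3/2}$ and $1$, respectively. The upper bounds rest on a conservation law for linearization errors that is created by alternation.

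## 1 INTRODUCTION

Minimax problems $\min_x\max_y f(x,y)$ describe zero-sum games, Lagrangian duality, robust learning and adversarial training. The simplest method for them is gradient descent-ascent, which goes back to Arrow, Hurwicz and Uzawa (1958). The players can move at the same time (Sim-GDA) or take turns (Alt-GDA).

The choice matters. On SCSC games with condition number $\kappa$, Sim-GDA needs $\Theta(\kappa^2)$ iterations to halve the error. Extra-gradient and optimistic methods need $O(\kappa)$ (Mokhtari et al., 2020), which is optimal already for quadratic games (Ibrahim et al., 2020). Zhang et al. (2022) proved that taking turns is enough to obtain $O(\kappa)$ *locally*. They also computed numerical certificates indicating the same global rate when the players interact through a bilinear term. For general coupling, Lee et al. (2024) proved a global bound of $O(\kappa^{3/2})$ and conjectured that the local rate can fail.

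This leaves open whether alternation can replace optimism on the nonlinear games one meets in practice, such as Lagrangians and games built from polynomials or exponentials. Existing tools do not answer this. Spectral arguments need a nearly constant Jacobian, and symplectic arguments need a bilinear payoff.

**Our contributions.** We show that alternation suffices on these games, and we measure what nonlinearity costs.

1. For coupling of degree $D$ in one player, we prove global complexity $O(D\kappa)$ and, without strong convexity, the ergodic rate $O(D/T)$. The dependence on the other player only needs a Lipschitz gradient. Constraints and nonsmooth regularizers are allowed.
2. We deduce an $O(1/T)$ rate for the Arrow–Hurwicz method on nonlinear convex programs, with no extrapolation or augmentation.
3. We prove that analytic coupling costs at most a factor $\log\kappa$, and coupling with $p$ derivatives at most $\kappa^{1/(2p)}$.
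4. We construct periodic orbits showing that none of these factors can be removed.

| Class | Upper bound | Lower bound |
|---|---|---|
| Degree $D$ in one player | $D\kappa$ | $D\kappa/(\log D)^{3/2}$ |
| Analytic in one player | $\kappa\log\kappa$ | $\kappa\log\kappa/(\log\log\kappa)^{3/2}$ |
| $p$ derivatives in one player | $\kappa^{1+1/(2p)}$ | $\kappa^{1+1/(2p)}$ |

**Table 1:** Global complexity of constant-step Alt-GDA, omitting constants and the factor $\log(1/\epsilon)$. The first lower bound is for large $D$ and $\kappa\ge e^{CD}$.

## 2 PRELIMINARIES

**Notation.** The variables $x,y$ lie in Euclidean spaces of any dimension, and $z=(x,y)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. In statements about $p$ derivatives they may depend on $p$. For a sequence $a$ indexed by $\mathbb Z$, we write $\Delta a_k=a_{k+1}-a_k$, $\|a\|_2$ for its $\ell^2$ norm and $\hat a$ for its Fourier transform. Convolution is $*$, and its identity is $\mathbf 1_0$.

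### 2.1 Two-player Minimax Games

We consider
$$\min_x\max_y\ F(x,y)=u(x)+f(x,y)-v(y),$$
where $u$ and $v$ are proper closed convex functions. Taking $u=v=0$ gives unconstrained games, and indicator functions give constraints. Fix a saddle point $z^*$, an initial point $z_0\in\operatorname{dom}u\times\operatorname{dom}v$, and a positive $R\ge\|z_0-z^*\|$. Let
$$\mathcal B(r)=\{z:\|x-x^*\|\le r,\ \|y-y^*\|\le r\}.$$

**Assumption 1.** On $\mathcal B(4R)$, the gradient of $f$ is $L$-Lipschitz, $f(x,\cdot)$ is concave for every $x$, and $f(\cdot,y)$ is convex for every $y\in\operatorname{dom}v$.

This assumption is in force throughout. We measure $L$ on a bounded set because polynomials and nonlinear Lagrangians are generally not smooth with one constant on the whole space. Our results are global in the sense that $R$ is arbitrary and the Hessian may vary by order $L$ along the trajectory.

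Linear rates use one more condition, which holds whenever $F$ is $\mu$-SCSC.

**Assumption 2.** For some $0<\mu\le L$, we have $F(x,y^*)-F(x^*,y)\ge\frac\mu2\|z-z^*\|^2$ on $\mathcal B(4R)$. We set $\kappa=L/\mu$.

### 2.2 Alternating Gradient Descent-Ascent

With a constant step size $\eta>0$, Alt-GDA is
$$
\begin{aligned}
x_{t+1}&=\operatorname{prox}_{\eta u}\big(x_t-\eta\nabla_xf(x_t,y_t)\big),\\
y_{t+1}&=\operatorname{prox}_{\eta v}\big(y_t+\eta\nabla_yf(x_{t+1},y_t)\big).
\end{aligned}
$$
The proximal maps are identities for unconstrained games and projections for constrained ones. The iteration complexity is the time needed to ensure $\|z_t-z^*\|\le\epsilon R$. For ergodic rates we skip the first $t_0=1+\lceil1/(100\eta L)\rceil$ iterations and set
$$x^{\rm av}_T=\frac1T\sum_{t=t_0}^{t_0+T-1}x_{t+1},\qquad y^{\rm av}_T=\frac1T\sum_{t=t_0}^{t_0+T-1}y_t .$$

### 2.3 Degree of the Coupling

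**Definition 1.** Let $D\ge1$. The game has *degree $D$* if, on $\mathcal B(4R)$ and for each fixed $x$, the function $y\mapsto f(x,y)-f(x^*,y)$ is a polynomial of degree at most $D$.

Terms that involve only one player do not affect the degree. Quadratic and bilinearly coupled games have degree one. So do all Lagrangians $\phi(x)+\langle y,\psi(x)\rangle$, and all robust objectives $\sum_iy_i\ell_i(x)$ with $y$ in the simplex. The function $x^6+x^2y^4-x^4y^2-y^6$ is convex-concave on $\mathbb R^2$ and has degree four.

## 3 OPTIMAL GLOBAL CONVERGENCE FOR POLYNOMIAL COUPLING

The bound of Lee et al. (2024) uses a step size of order $1/(L\sqrt\kappa)$. Our main result allows a step size that does not depend on $\mu$.

**Theorem 1.** *Suppose the game has degree $D$ and $\eta\le c/(LD)$. Then $\|z_t-z^*\|\le2R$ for all $t$. For every $T\ge1$ and every $z\in\mathcal B(4R)\cap(\operatorname{dom}u\times\operatorname{dom}v)$,*
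$$F(x_T^{\rm av},y)-F(x,y_T^{\rm av})\le\frac{2R^2+\|z-z^*\|^2}{\eta T}.\tag{1}$$
*If Assumption 2 also holds, then for all $t$,*
$$\|z_t-z^*\|\le4R\cdot2^{-\eta\mu t/20}.\tag{2}$$

**Remark 1.** The sequence $(y_t,x_{t+1})$ is Alt-GDA for the game with the players exchanged. Hence all our upper bounds also apply when the assumptions hold with the roles of $x$ and $y$ reversed.

**Corollary 1.** *Under Assumption 2, Alt-GDA with $\eta=c/(LD)$ has iteration complexity $O(D\kappa\log(1/\epsilon))$ on games of degree $D$.*

For each fixed $D$, this matches the lower bound for first-order methods (Ibrahim et al., 2020) and is quadratically better than Sim-GDA. The order $1/T$ in (1) is also optimal, already for bilinear coupling (Ouyang and Xu, 2021).

The case $D=1$ includes the problem for which gradient descent-ascent was introduced. Consider minimizing $\phi(x)$ over a closed convex set $\mathcal X$ subject to $\psi(x)\le0$. Assume that $\phi$ and the components of $\psi$ are convex with locally Lipschitz gradients, and that a Karush–Kuhn–Tucker pair $z^*$ exists. On the Lagrangian, Alt-GDA becomes the alternating Arrow–Hurwicz method
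$$x_{t+1}=\Pi_{\mathcal X}\Big(x_t-\eta\nabla\phi(x_t)-\eta\sum_i(y_t)_i\nabla\psi_i(x_t)\Big),\qquad y_{t+1}=[y_t+\eta\psi(x_{t+1})]_+ .$$

**Corollary 2.** *Let $y_0=0$ and $\eta\le c/L$. Then for all $T\ge1$,*
$$|\phi(x^{\rm av}_T)-\phi(x^*)|\le\frac{3R^2}{\eta T},\qquad\|[\psi(x_T^{\rm av})]_+\|\le\frac{3R}{\eta T}.$$
*If $\phi$ is strictly convex, then also $x_t\to x^*$.*

We outline why Theorem 1 holds in the unconstrained case. The squared distance to $z^*$ behaves like a Lyapunov function, except for the linearization errors made during single steps. Let $H(d)$ be the total error when every linearization is evaluated $d$ steps after it was formed. Then $H\ge0$ and $H(0)=0$, and we need to bound $H(1)$. Alternation gives the conservation law
$$H(d)+H(1-d)=H(1)\qquad\text{for every integer }d,$$
up to boundary terms that do not grow with the length of the run. Thus $H$ jumps from zero to its maximum in one step.

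On the other hand, convex-concavity forces the trajectory to consist essentially of low frequencies, of order $\eta L$. A polynomial of degree $D$ multiplies frequencies by at most $D$. By Bernstein's inequality, a sequence with only low frequencies cannot jump. So if $\eta LD$ is small, $H(1)$ is of the order of the boundary terms. Appendix A gives the proof.

## 4 ACCELERATION WITHOUT POLYNOMIAL STRUCTURE

The same argument applies when the coupling creates high frequencies of small amplitude. We again need extra regularity in only one player.

**Definition 2.** Let $0<\sigma\le1$ and $p\ge2$.

- The game is *$\sigma$-analytic* if, whenever $\|x-x^*\|\le4R$, the function $f(x,\cdot)-f(x^*,\cdot)$ extends holomorphically to the complex $\sigma R$-neighborhood of the ball $\|y-y^*\|\le4R$, with Hessian norm at most $L$.
- The game is *of class $C^p$* if $f(x,\cdot)$ is $p$ times continuously differentiable and $\|\nabla_y^jf\|\le LR^{2-j}$ on $\mathcal B(4R)$ for $2\le j\le p$.

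By compactness, every real-analytic $f$ satisfies the first condition for some $\sigma$ and $L$.

**Theorem 2.** *Suppose the game is $\sigma$-analytic. Then (1) holds whenever $\eta\le c\sigma/(L\log(2T))$. Under Assumption 2, the bound (2) holds whenever $\eta\le c\sigma/(L\log(2\kappa))$. The resulting iteration complexity is*
$$O\big(\sigma^{-1}\kappa\log(2\kappa)\log(1/\epsilon)\big).$$

So on analytic games, the local rate of Zhang et al. (2022) holds globally up to one logarithm. With finitely many derivatives the loss is a power of $\kappa$, whose exponent tends to zero as $p$ grows.

**Theorem 3.** *Suppose the game is of class $C^p$. Then (1) holds whenever $\eta\le cT^{-1/(2p+1)}/L$. Under Assumption 2, the bound (2) holds whenever $\eta\le c\kappa^{-1/(2p)}/L$. The resulting iteration complexity is $O(\kappa^{1+1/(2p)}\log(1/\epsilon))$.*

## 5 LOWER BOUNDS FROM PERIODIC ORBITS

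The step size restrictions for the linear rates are close to necessary, even with two variables per player.

**Theorem 4.** *Let $L,\mu,\eta>0$ and $\kappa=L/\mu$. In each case below there is an unconstrained game on $\mathbb R^2\times\mathbb R^2$ of the stated class that satisfies Assumption 1 with $R=\sqrt2$ and is $\mu$-SCSC on $\mathcal B(4R)$. On this game, Alt-GDA has a periodic orbit at distance $R$ from the saddle point.*

*(a) Degree $D$, if $D\ge C$, $\kappa\ge e^{CD}$ and $\eta L\ge C(\log D)^{3/2}/D$.*

*(b) $1$-analytic, if $\kappa\ge C$ and $\eta L\ge C(\log\log\kappa)^{3/2}/\log\kappa$.*

*(c) Class $C^p$, if $\kappa\ge C$ and $\eta L\ge C\kappa^{-1/(2p)}$.*

A step size that works on a whole class must therefore lie below the stated threshold. Each class also contains $\frac\mu2(\|x\|^2-\|y\|^2)$, on which Alt-GDA contracts by exactly $1-\eta\mu$. This proves the following.

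**Corollary 3.** *In the ranges of $D$ and $\kappa$ in Theorem 4, Alt-GDA with any constant step size obeys the worst-case lower bounds of Table 1. In particular, its optimally tuned complexity on class $C^p$ is $\Theta(\kappa^{1+1/(2p)}\log(1/\epsilon))$.*

## 6 RELATED WORK

The closest works are Zhang et al. (2022) and Lee et al. (2024), discussed above. The global $O(\kappa)$ rate is known for modified algorithms that use extrapolation (Lee et al., 2024), negative step sizes (Shugart and Altschuler, 2025) or negative momentum (Shugart et al., 2026). These analyses apply convexity at pairs $(x_i,y_j)$ that the algorithm does not visit, with neighboring indices. We use this idea at all time lags. Summing time-shifted convexity inequalities and passing to frequencies is also the idea behind Zames–Falb multipliers and integral quadratic constraints (Lessard et al., 2016).

For bilinear payoffs, Bailey et al. (2020) analyzed Alt-GDA through a conserved energy. Wibisono et al. (2022) and Katona et al. (2024) extended the symplectic viewpoint to mirror descent. Nan et al. (2026) proved an $O(1/T)$ rate for matrix games, with a step size that depends on a strict complementarity margin, and gave numerical evidence for general convex sets. Lemma 2 below is a nonlinear form of the energy balances in these works. Theorem 1 needs no margin and covers general convex sets. Theorem 2 resembles the long-time energy conservation of symplectic integrators (Benettin and Giorgilli, 1994), although our maps are not symplectic.

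For nonlinear convex programs, the standard rate for Arrow–Hurwicz methods is $O(1/\sqrt T)$ (Nedić and Ozdaglar, 2009). The $O(1/T)$ rates of Yu and Neely (2016) and Hamedani and Aybat (2021) modify the iteration.

Cycles on roots of unity were used by Goujaud et al. (2023) to rule out acceleration of the heavy-ball method. Our lower bounds use orbits of the same shape.

## 7 CONCLUSION

Alt-GDA is globally optimal on games of bounded degree and within a logarithm of optimal on analytic games. The lower bounds show that its remaining gap to optimistic methods comes from couplings of high degree in both players. We have not optimized the absolute constants, and the first two rows of Table 1 have small logarithmic gaps. Our analysis does not cover stochastic gradients or nonconvex games.

## A Technical Proofs

Translate so that $z^*=0$, move the linear part of $f$ at $0$ into $u$ and $v$, and subtract constants. This does not change the iterates, the gaps or the assumptions. By the optimality conditions, we now have
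$$f(0)=0,\qquad\nabla f(0)=0,\qquad u\ge u(0)=0,\qquad v\ge v(0)=0.$$
The proximal maps are nonexpansive and fix $0$. Hence a half-step from a point of $\mathcal B(4R)$ multiplies $\|z\|$ by at most $1+\eta L$. We always take $\eta L\le10^{-3}$. Write
$$g_k=\nabla_xf(x_k,y_k),\qquad h_k=\nabla_yf(x_{k+1},y_k),$$
$$\xi_k=-g_k-\Delta x_k/\eta\in\partial u(x_{k+1}),\qquad\zeta_k=h_k-\Delta y_k/\eta\in\partial v(y_{k+1}).$$

All the upper bounds follow from the next statement, which is proved in A.1–A.4.

**Proposition 1.** *Consider the following three cases.*

- *The game has degree $D$, $\eta L\le c/D$, and $\delta=0$.*
- *The game is $\sigma$-analytic, $\eta L\le c\sigma$, and $\delta=Ce^{-c\sigma/(\eta L)}$.*
- *The game is of class $C^p$, $\eta L\le c$, and $\delta=C(\eta L)^{2p}$.*

*Let $0<r\le R$, $\|z_0\|\le r$ and $\eta LT\delta\le1$. Then $\|z_{t_0}\|\le1.1r$, and $\|z_t\|\le2r$ for $t\le t_0+T$. Moreover, for every $z$ as in Theorem 1,*
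$$\sum_{t=t_0}^{t_0+T-1}\big[F(x_{t+1},y)-F(x,y_t)\big]\le\frac{\|z_{t_0}-z\|^2-\|z_{t_0+T}-z\|^2+r^2/2}{2\eta}.\tag{3}$$

### A.1 Step Lengths and the Energy Balance

The first proximal steps can be long. Skipping $t_0$ iterations removes this difficulty.

**Lemma 1.** *Let $t\ge t_0$ and suppose $\|z_k\|\le\rho\le2R$ for all $k\le t$. Then $\|\Delta z_k\|\le C\eta L\rho$ for $t_0-1\le k<t$.*

*Proof.* Put $m=t_0-1$ and $G_0=2L\rho$, so that $\|g_k\|,\|h_k\|\le G_0$. The subgradient inequality for $\xi_k$, evaluated at $x_k$ and at $0$, gives
$$\frac{\|\Delta x_k\|^2}{2\eta}\le u(x_k)-u(x_{k+1})+\frac{\eta G_0^2}2,\qquad u(x_{k+1})\le\frac{\|x_k\|^2-\|x_{k+1}\|^2}{2\eta}+G_0\rho .$$
Multiply the first inequality by $k$ and sum over $1\le k\le m$. Bound the resulting $\sum_{k=1}^mu(x_k)$ with the second. This yields
$$\sum_{k=1}^mk\|\Delta x_k\|^2\le(\rho+m\eta G_0)^2\le C\rho^2,$$
and the same bound holds for $y$.

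Let $s_k=\|\Delta x_k\|+\|\Delta y_k\|$. Nonexpansiveness gives $s_{k+1}\le(1+\eta L)^2s_k$, so $s_m\le2s_k$ for $k\le m$. Therefore $s_m\le C\rho/m\le C\eta L\rho$. For a later index $k$, start the argument at $k-m$. ∎

Until the last step of A.4, put $\rho=2r$ and **assume that $\|z_t\|\le\rho$ for $t\le t_0+T$**. Renumber $z_{t_0},\dots,z_{t_0+T}$ as $z_0,\dots,z_T$, and let $I=\{0,\dots,T-1\}$. By Lemma 1 there is $G=C_1L\rho$, with $C_1\ge3$ absolute, such that:

- $\|\nabla f\|\le G$ on $\mathcal B(2\rho)$, and $\|\Delta x_k\|,\|\Delta y_k\|\le\eta G$ for $k\in I$.
- $u$ and $v$ have subgradients of norm at most $2G$ at $x_k$ and $y_k$ for $0\le k\le T$. For $k=0$ these come from the preceding step.

In particular, $|F(z_k)|\le CG\rho$. Extend the sequences to $\mathbb Z$ by setting $z_k=z_0$ for $k<0$, $z_k=z_T$ for $k>T$, and $g_k=0$ for $k\notin I$.

For $k\in I$, define four linearization errors, all nonnegative on $\mathcal B(4R)$:
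$$
\begin{aligned}
P_k(x)&=f(x,y_k)-f(x_k,y_k)-\langle g_k,x-x_k\rangle,\\
Q_k(y)&=f(x_{k+1},y_k)+\langle h_k,y-y_k\rangle-f(x_{k+1},y),\\
U_k(x)&=u(x)-u(x_{k+1})-\langle\xi_k,x-x_{k+1}\rangle,\\
V_k(y)&=v(y)-v(y_{k+1})-\langle\zeta_k,y-y_{k+1}\rangle.
\end{aligned}
$$
For a lag $d\in\mathbb Z$, let $P(d)=\sum_{k\in I}P_k(x_{k+d})$, and define $Q(d),U(d),V(d)$ in the same way. Note that $P(0)=Q(0)=U(1)=V(1)=0$. Set
$$W(d)=P(d)+Q(1-d)+V(1-d),\qquad E=P(1)+Q(1)+U(0)+V(0).$$
Then $W(0)=Q(1)$ and $E=U(0)+W(0)+W(1)$.

**Lemma 2.** *For every $z$ as in Theorem 1,*
$$\sum_{k\in I}\big[F(x_{k+1},y)-F(x,y_k)\big]\le\frac{\|z_0-z\|^2-\|z_T-z\|^2}{2\eta}+\frac{F(z_T)-F(z_0)+E}2 .$$

*Proof.* By the definitions and $P_k(x),U_k(x)\ge0$,
$$
\begin{aligned}
\frac{\|x_k-x\|^2-\|x_{k+1}-x\|^2}{2\eta}&=\Big\langle g_k+\xi_k,\frac{x_k+x_{k+1}}2-x\Big\rangle\\
&\ge\frac{F(z_k)+F(x_{k+1},y_k)}2-F(x,y_k)-\frac{P_k(x_{k+1})+U_k(x_k)}2 .
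\end{aligned}
$$
In the same way,
$$\frac{\|y_k-y\|^2-\|y_{k+1}-y\|^2}{2\eta}\ge F(x_{k+1},y)-\frac{F(x_{k+1},y_k)+F(z_{k+1})}2-\frac{Q_k(y_{k+1})+V_k(y_k)}2 .$$
Add these inequalities and sum over $I$. ∎

It remains to bound $E$.

### A.2 The Conservation Law

For sequences indexed by the lag, write $s\cong s'$ if $s(d)-s'(d)$ is an affine function of $d$ plus an error of size at most $C\eta G^2(1+|d|)^2$. Define
$$X(d)=\frac1\eta\sum_{k\in I}\langle\Delta x_k,x_{k+d}\rangle,\quad Y(d)=\frac1\eta\sum_{k\in I}\langle\Delta y_k,y_{k+d}\rangle,\quad\Gamma(d)=\sum_{k\in I}\langle g_k,x_{k+d}\rangle .$$

**Lemma 3.** *We have $U\cong X+\Gamma$ and $W\cong-Y-\Gamma$. Moreover,*
$$\big|U(d)+W(d)+U(1-d)+W(1-d)-E\big|\le C\eta G^2(1+|d|)^2.\tag{4}$$

*Proof.* If a real sequence $a$ has increments at most $C\eta G^2$ in absolute value, telescoping gives
$$\sum_{k\in I}(a_{k+e}-a_k)=e(a_T-a_0)+O(\eta G^2e^2)\qquad(e\in\mathbb Z).\tag{5}$$
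Applying this to $u(x_k)$, and using $-\xi_k=g_k+\Delta x_k/\eta$, gives $U\cong X+\Gamma$.

Since $h_k-\zeta_k=\Delta y_k/\eta$, the sequence $W(d)$ equals a constant plus
$$\sum_{k\in I}\big[f(x_{k+d},y_k)-f(x_{k+1},y_{k+1-d})\big]+\sum_{k\in I}v(y_{k+1-d})+Y(1-d)-\Gamma(d).$$
Apply (5) to $a_k=f(x_{k+d},y_k)$ with $e=1-d$. Here $a_T-a_0=f(z_T)-f(z_0)+O(\eta G^2|d|)$, so the first sum is $\cong0$. The second sum is $\cong0$ by (5) as well.

The sequence $\Delta y$ vanishes outside $I$. Hence $\Delta Y(d)=\eta^{-1}\sum_{k\in\mathbb Z}\langle\Delta y_k,\Delta y_{k+d}\rangle$ is even in $d$, which means that $Y(d)+Y(1-d)$ is constant. This proves $W\cong-Y-\Gamma$.

Finally, $U+W\cong X-Y$. The expression $s(d)+s(1-d)$ is constant when $s$ is $X$, $Y$ or an affine function. For $s=U+W$ its value at $d=0$ is $E$, which gives (4). ∎

### A.3 High Frequencies of the Trajectory

Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $N\ge1$ and $t\in\mathbb C$, let
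$$w^N(t)=\frac1{2\pi}\int\omega(N\theta)e^{it\theta}\,d\theta .$$
Its restriction to $\mathbb Z$ has Fourier transform $\omega(N\theta)$ on $[-\pi,\pi]$. Integration by parts and Poisson summation give
$$|w^N(t)|+N|(w^N)'(t)|\le\frac{Ce^{2|\Im t|/N}}{N(1+|t|/N)^6},\qquad\sum_{j\in\mathbb Z}w^N(t-j)=1.\tag{6}$$

Write $\bar x=w^N*x$ and $\tilde x=x-\bar x$, and likewise for $y$ and $g$. The sequences $\tilde x,\tilde y,\tilde g$ are in $\ell^2$, because $x,y,g$ are eventually constant in both directions. The scale $N$ is chosen in A.4. Put
$$\tau=\eta LN,\qquad\mathcal E=E+NG^2/L,$$
and assume $\tau\le1$. We have $\eta G^2N^2\le\tau\mathcal E$, so the errors allowed in $\cong$ are at most $C\tau\mathcal E(1+|d|/N)^2$. By (4) and nonnegativity,
$$0\le Q(d),\,U(d),\,W(d)\le E+C\tau\mathcal E(1+|d|/N)^2 .\tag{7}$$

We also use a standard inequality. Suppose $\chi\ge0$ is $L$-smooth with $\|\nabla\chi\|\le2G$ on the ball of radius $2\rho$. A gradient step of size $\rho/(2G)=1/(2C_1L)$ shows that
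$$\|\nabla\chi\|^2\le CL\chi\quad\text{on the ball of radius }\rho.\tag{8}$$

The next lemma says that the gradient acts almost linearly on the trajectory.

**Lemma 4.** $\|\tilde g\|_2^2\le CL\,(L\|\tilde y\|_2^2+\mathcal E)$.

*Proof.* For $k,j\in I$, put $S_{kj}=P_j(x_{k+1})+Q_k(y_j)$. Let $\beta$ be a probability vector on $I$, and let $y_\beta=\sum_j\beta_jy_j$. Consider
$$\chi(x)=\Big[f(x,y_\beta)-\sum_j\beta_jf(x,y_j)\Big]+\sum_j\beta_jP_j(x).$$
Concavity gives $\chi\ge0$, and $\nabla\chi(x)=\nabla_xf(x,y_\beta)-\sum_j\beta_jg_j$. At $x=x_{k+1}$ the bracket equals $\sum_j\beta_jQ_k(y_j)-Q_k(y_\beta)$. So (8) yields
$$\Big\|\nabla_xf(x_{k+1},y_\beta)-\sum_j\beta_jg_j\Big\|^2\le CL\sum_j\beta_jS_{kj}.$$
Every real vector $\lambda$ on $I$ with zero sum has the form $\frac12\|\lambda\|_1(\beta-\beta')$, where $\beta,\beta'$ are its normalized positive and negative parts. Apply the last bound to both and use smoothness:
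$$\Big\|\sum_j\lambda_jg_j\Big\|\le L\Big\|\sum_j\lambda_jy_j\Big\|+\Big(CL\|\lambda\|_1\sum_j|\lambda_j|S_{kj}\Big)^{1/2}.\tag{9}$$

Abbreviate $w=w^N$. Let $\theta_k$ be the sum of $|w_{k-j}|$ over those $j$ for which exactly one of $j,k$ lies in $I$. By (6),
$$\sum_k\theta_k^2\le C\sum_k\theta_k\le C\sum_d|d||w_d|\le CN.$$
For $k\notin I$, we have $\|\tilde g_k\|\le G\theta_k$. For $k\in I$, write $\tilde g_k=\sum_jw_{k-j}(g_k-g_j)$, and similarly for $\tilde y_k$. The terms with $j\notin I$ contribute at most $G\theta_k$ and $2\rho\theta_k$, respectively. The other terms form a zero-sum combination, to which (9) applies. Thus
$$\|\tilde g_k\|^2\le CL^2\|\tilde y_k\|^2+CL\Big(S_{kk}+\sum_{j\in I}|w_{k-j}|S_{kj}\Big)+CG^2\theta_k^2 .$$
Sum over $k$, using $\sum_{k-j=d}S_{kj}\le W(d+1)$, the bounds (6) and (7), and $NG^2\le L\mathcal E$. ∎

For a real, even, rapidly decreasing sequence $a$ with zero sum, define
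$$\Lambda_as=\sum_da_d\,\Delta s(d)=-\sum_d(a_d-a_{d-1})s(d).$$
This functional vanishes on affine sequences. With inner products taken in $\ell^2$,
$$\Lambda_aX=\tfrac1\eta\langle\Delta x,a*\Delta x\rangle,\quad\Lambda_aY=\tfrac1\eta\langle\Delta y,a*\Delta y\rangle,\quad\Lambda_a\Gamma=\langle g,a*\Delta x\rangle.\tag{10}$$

**Lemma 5.** *If $\tau\le c$, then $L(\|\tilde x\|_2^2+\|\tilde y\|_2^2)\le C\tau\mathcal E$ and $\|\tilde g\|_2\|\tilde x\|_2\le C\sqrt\tau\,\mathcal E$.*

*Proof.* Take $\hat a(\theta)=(1-\omega(N\theta))^2/|e^{i\theta}-1|^2$. On its support, $|e^{i\theta}-1|\ge c/N$. By (10) and Parseval's identity,
$$\Lambda_aX=\|\tilde x\|_2^2/\eta,\qquad\Lambda_aY=\|\tilde y\|_2^2/\eta,\qquad|\Lambda_a\Gamma|\le CN\|\tilde g\|_2\|\tilde x\|_2 .$$
Let $b=(\mathbf 1_0-w^N)*(\mathbf 1_0-w^N)$. Then $2a_d-a_{d-1}-a_{d+1}=b_d$, so
$$a_d-a_{d-1}=\sum_{j\ge d}b_j=-\sum_{j<d}b_j.$$
Use the first expression for $d\ge1$ and the second for $d\le0$. With (6), this gives
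$$\sum_d|a_d-a_{d-1}|(1+|d|/N)^2\le CN.$$
Hence $|\Lambda_aU|$, $|\Lambda_aW|$ and the contributions of the errors in $\cong$ are all at most $CN\mathcal E$. Apply $\Lambda_a$ to the two relations of Lemma 3 and multiply by $\eta L$:
$$L(\|\tilde x\|_2^2+\|\tilde y\|_2^2)\le C\tau\big(\mathcal E+\|\tilde g\|_2\|\tilde x\|_2\big)\le C\tau\big(\mathcal E+L\|\tilde x\|_2^2+L\|\tilde y\|_2^2\big).$$
The last step uses Lemma 4. For small $\tau$, the first claim follows by absorbing the last two terms. Lemma 4 then gives $\|\tilde g\|_2^2\le CL\mathcal E$, and hence the second claim. ∎

### A.4 Proof of Proposition 1

Let $1\le K\le N/2$ be a second scale, and put $\nu=K^{-1}+\sqrt\tau$. In Steps 1–4, the constants $c,C$ do not depend on $K$. From now on, $\Lambda=\Lambda_a$ with $a=\mathbf 1_0-w^K$.

The derivative bound in (6) gives a form of Bernstein's inequality. If $|s(d)|\le A(1+|d|/N)^2$ for all $d$, then
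$$|s(1)-s(0)-\Lambda s|\le CA/K,\qquad|\Lambda s|\le CA.\tag{11}$$

**Step 1: reduction to one player.** Since $\hat a\ge0$, (10) gives $\Lambda X,\Lambda Y\ge0$. Since $\omega(N\theta)=0$ on the support of $\hat a$, Lemma 5 gives
$$|\Lambda\Gamma|\le2\|\tilde g\|_2\|\tilde x\|_2\le C\nu\mathcal E.$$
By Lemma 3, $\Lambda U\ge-C\nu\mathcal E$ and $\Lambda W\le C\nu\mathcal E$. Now (7) and (11) show that $U(0)\le C\nu\mathcal E$ and $W(1)\le W(0)+C\nu\mathcal E$. Therefore
$$E\le2Q(1)+C\nu\mathcal E.\tag{12}$$

**Step 2: passing to the filtered trajectory.** The sequence $\bar y$ extends to the entire function $\bar y(t)=\sum_jw^N(t-j)y_j$. By (6) and the bound on step lengths,
$$\|\bar y(t)\|\le C\rho e^{2|\Im t|/N}\ \text{ for all }t,\qquad\|\bar y(t)-y_{\lfloor\Re t\rfloor}\|\le C\tau\rho\ \text{ for }|\Im t|\le N.\tag{13}$$
For small $\tau$, we thus have $\|\bar y(t)\|\le2\rho$ on this strip. Let $\bar Q(d)=\sum_{k\in I}Q_k(\bar y_{k+d})$. Smoothness, (8) and Cauchy–Schwarz, followed by (7) and Lemma 5, give
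$$|\bar Q(d)-Q(d)|\le C\sqrt{LQ(d)}\,\|\tilde y\|_2+\tfrac L2\|\tilde y\|_2^2\le C\nu\mathcal E(1+|d|/N)^2.\tag{14}$$

**Step 3: polynomial and analytic coupling.** We first claim that if $s$ is holomorphic with $|s|\le A$ on the strip $|\Im t|\le H$, then
$$|\Lambda s|\le CAe^{-cH/K}.\tag{15}$$
Comparing Fourier supports shows that $a=a*(\mathbf 1_0-w^{2K})$. Also, (6) gives $\|s-w^{2K}*s\|_\infty\le C_2K\|\Delta s\|_\infty$ for every bounded sequence $s$. Apply these two facts $j$ times and then use Cauchy's estimate:
$$|\Lambda s|\le C(C_2K)^j\|\Delta^js\|_\infty\le CA(C_2Kj/H)^j.$$
Taking $j=\lfloor H/(eC_2K)\rfloor$ proves (15).

Write $Q_k(y)=q_k(y)-f(0,y)$. Up to an affine function, $q_k$ is $-[f(x_{k+1},\cdot)-f(0,\cdot)]$. By (5), $\sum_{k\in I}f(0,\bar y_{k+d})\cong0$. Hence
$$|\Lambda\bar Q|\le C\tau\mathcal E+\sum_{k\in I}\big|\Lambda[q_k(\bar y(k+\cdot))]\big|.$$

If $q$ is a polynomial of degree at most $D$, then (13) bounds $q(\bar y(k+t))$ by $A_qe^{2DH/N}$ on $|\Im t|\le H$, with $A_q$ independent of $H$. Suppose $N\ge CKD$. Letting $H\to\infty$ in (15) gives $\Lambda[q(\bar y(k+\cdot))]=0$. So the last sum vanishes for games of degree $D$.

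In the analytic case, suppose $N\ge CK$ and $\tau\le c\sigma$. By (13), $\bar y(t)$ stays in the domain of holomorphy for $|\Im t|\le N$. The affine Taylor part of $q_k$ at $0$ contributes nothing, by the case $D=1$. The domain is convex, so the remainder is at most $2L\rho^2$ along this strip. By (15), each summand is at most $CL\rho^2e^{-cN/K}$.

Now apply (11) to $\bar Q$, and use (14) and $Q(0)=0$. We obtain
$$Q(1)\le C\nu\mathcal E+CTL\rho^2\delta',\tag{16}$$
where $\delta'=0$ in the polynomial case and $\delta'=e^{-cN/K}$ in the analytic case.

**Step 4: class $C^p$.** Here we show that $\bar Q$ is almost convex. Let
$$(\mathcal Ds)_k=\tfrac12(s_{k-1}+s_{k+1})-s_k.$$
The operator $e^{t\mathcal D}$ is convolution with the law $\pi^t$ of a continuous-time simple random walk, which has variance $t$. Fix $d\in\{1,2\}$, and for $k\in I$ and $t\ge0$ put
$$\gamma_k(t)=(e^{t\mathcal D}\bar y)_{k+d},\qquad\phi_k(t)=Q_k(\gamma_k(t))\ge0.$$
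The curve $\gamma_k$ stays in the ball of radius $2\rho$. By (13) and Cauchy's estimate, for $1\le j\le p$,
$$\|\gamma_k^{(j)}\|\le\|\mathcal D^j\bar y\|_\infty\le C\rho N^{-2j}.$$
On that ball we also have $\|\nabla^jQ_k\|\le CL\rho^{2-j}$, since $\rho\le2R$. The chain rule gives $|\phi_k^{(p)}|\le CL\rho^2N^{-2p}$.

The coefficients of a polynomial of degree below $p$ are bounded by $C$ times its largest absolute value at $0,1,\dots,p-1$. Apply this to the Taylor polynomial of $t\mapsto\phi_k(Kt)$:
$$|\phi_k'(0)|\le\frac CK\sum_{i=0}^{p-1}\phi_k(iK)+CK^{p}L\rho^2N^{-2p}.$$
By Jensen's inequality, (7) and (14),
$$\sum_{k\in I}\phi_k(iK)\le\sum_e\pi^{iK}_e\bar Q(d+e)\le C\mathcal E.$$
Convexity of $Q_k$ also gives $\sum_k\phi_k'(0)\le(\mathcal D\bar Q)(d)$. With $\delta'=K^pN^{-2p}$, we conclude that
$$(\mathcal D\bar Q)(d)\ge-C\nu\mathcal E-CTL\rho^2\delta'\qquad(d=1,2).$$
Now $\bar Q(3)-3\bar Q(1)+2\bar Q(0)=2(\mathcal D\bar Q)(2)+4(\mathcal D\bar Q)(1)$, and $Q(3)\le E+C\tau\mathcal E$ by (7). Using (14), we get
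$$Q(1)\le E/3+C\nu\mathcal E+CTL\rho^2\delta'.\tag{17}$$

**Step 5: closing the estimate.** By (16), inequality (17) holds in all three cases. Together with (12), it gives
$$E\le C_3\nu\mathcal E+CTL\rho^2\delta'.$$
Fix a large constant $K$ and a small constant $\tau$ so that $C_3\nu\le1/2$ and the earlier smallness conditions hold. In the analytic case, also multiply $\tau$ by $\sigma$. Set $N=\tau/(\eta L)$. The step size restrictions in the proposition ensure the required lower bounds on $N$. We obtain $E\le NG^2/L+CTL\rho^2\delta'$, and so
$$\eta\big(F(z_T)-F(z_0)+E\big)\le C(\tau+\eta LT\delta')\rho^2\le r^2/2.$$
The last inequality holds once $\tau$ is small enough and the constants defining $\delta$ make it a sufficiently large multiple of $\delta'$. Lemma 2 now gives (3).

It remains to remove the assumption $\|z_t\|\le2r$. Return to the original indices. The half-step bound gives $\|z_t\|\le1.1r$ for $t\le t_0$. Let $1\le T'\le T$, and suppose $\|z_t\|\le1.5r$ for all $t<t_0+T'$. Then $\|z_{t_0+T'}\|\le2r$, so (3) holds with $T'$ in place of $T$. At $z=0$ its left side is nonnegative. Hence
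$$\|z_{t_0+T'}\|^2\le1.21r^2+0.5r^2<(1.5r)^2.$$
Induction on $T'$ completes the proof. ∎

### A.5 Proofs of Theorems 1, 2 and 3

Each step size condition stated for (1) implies $\eta LT\delta\le1$. So (1) follows from (3) with $r=R$, Jensen's inequality, and $\|z_{t_0}-z\|^2\le2.42R^2+2\|z\|^2$. In Theorem 1 we have $\delta=0$, so the bound $\|z_t\|\le2R$ holds for all $t$.

Each step size condition stated for (2) implies $17\kappa\delta\le1$. Thus Proposition 1 applies with $T=\lceil16/(\eta\mu)\rceil$. By Assumption 2 and (3) at $z=0$,
$$\frac\mu2\sum_{t=t_0}^{t_0+T-1}\big(\|x_{t+1}\|^2+\|y_t\|^2\big)\le\frac{r^2}\eta.$$
Some summand is therefore at most $r^2/8$. One more half-step gives $\|z_{t+1}\|\le r/2$.

So from any iterate of norm at most $r\le R$, the method reaches norm at most $r/2$ within $t_0+T\le20/(\eta\mu)$ iterations. In between, the norm is at most $2r$. Applying this with $r=R,R/2,R/4,\dots$ proves (2). ∎

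### A.6 Proof of Corollary 2

We use the original coordinates, where $\|y^*\|\le R$. Put $\epsilon_T=3R^2/(\eta T)$. Take $x=x^*$ in (1) and use $F(x^*,y_T^{\rm av})\le\phi(x^*)$. For all $y\ge0$ with $\|y-y^*\|\le R$, this gives
$$\phi(x_T^{\rm av})-\phi(x^*)+\langle y,\psi(x_T^{\rm av})\rangle\le\epsilon_T.$$
The choice $y=0$ bounds the objective error from above. The left side is nonnegative at $y=y^*$. Moving from $y^*$ a distance $R$ in the direction $[\psi(x_T^{\rm av})]_+$ therefore gives $R\|[\psi(x_T^{\rm av})]_+\|\le\epsilon_T$. The same nonnegativity gives
$$\phi(x_T^{\rm av})-\phi(x^*)\ge-\|y^*\|\,\|[\psi(x_T^{\rm av})]_+\|\ge-\epsilon_T.$$

Finally, (3) shows that the nonnegative numbers $F(x_t,y^*)-F(z^*)$ are summable. If $\phi$ is strictly convex, then $x^*$ is the only minimizer of $F(\cdot,y^*)$. The bounded sequence $x_t$ must then converge to it. ∎

## B Proof of Theorem 4

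### B.1 Creating a Cycle

Identify $\mathbb R^2$ with $\mathbb C$, with the real inner product. Let $n$ be a large integer, $\alpha=\pi/n$, and $e_k=e^{ik\alpha}$ for $k\in\mathbb Z/2n\mathbb Z$.

We will construct smooth functions $h$ that are convex-concave on $\mathcal B(6)$ and invariant under rotating both variables by $2\alpha$. They will satisfy
$$\nabla_xh(e_{k-1},e_k)=-\gamma e_k\ \ (k\text{ odd}),\qquad\nabla_yh(e_k,e_{k-1})=\gamma e_k\ \ (k\text{ even}),\tag{18}$$
for some $\gamma\in\mathbb C$ with $|\gamma|\le1$ and $\Re\gamma\ge1/200$. Given such an $h$, set
$$f(x,y)=\beta\langle ix,y\rangle+\frac\mu2(|x|^2-|y|^2)+\lambda h(x,y),$$
where the real numbers $\beta,\lambda$ solve
$$i\beta+\lambda\gamma=\mu e^{-i\alpha}+2i\sin(\alpha)/\eta.$$
Then $0<\lambda\le200\mu$. If $\eta L\ge4\pi/n$, then also $|\beta|\le L/2+201\mu$.

The function $f$ is $\mu$-SCSC on $\mathcal B(6)\supset\mathcal B(4\sqrt2)$. Rotation invariance gives $\nabla f(0)=0$. By (18),
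$$\eta\nabla_xf(e_{k-1},e_k)=e_{k-1}-e_{k+1}\ \ (k\text{ odd}),\qquad\eta\nabla_yf(e_k,e_{k-1})=e_{k+1}-e_{k-1}\ \ (k\text{ even}).$$
Hence $z_t=(e_{2t},e_{2t+1})$ is a periodic orbit of Alt-GDA at distance $\sqrt2$ from the saddle point $0$. It remains to construct $h$ and bound its derivatives.

### B.2 Proof of Part (c)

Let $A=10/(1-\cos2\alpha)$, so $A=O(n^2)$. Prescribe points, gradients and values by
$$(x^k,y^k,g^k,q^k,H_k)=\begin{cases}(e_{k-1},\,e_k,\,-e_k,\,-Ae_k,\,-3),&k\text{ odd},\\(e_k,\,e_{k-1},\,Ae_k,\,e_k,\,3),&k\text{ even}.\end{cases}$$
Define
$$S_{kl}=H_l-H_k+\langle g^k,x^k-x^l\rangle+\langle q^l,y^k-y^l\rangle.$$
For odd $k$, the first inner product is at least $-2$. For even $k$ it is nonnegative, and it is at least $10$ unless $l\in\{k,k+1\}$. For even $l$, the second inner product is at least $-2$. For odd $l$ it is nonnegative, and it is at least $10$ unless $k\in\{l,l+1\}$. Checking the four parity cases gives $S_{kl}\ge2$ for all $k\ne l$.

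Let $h_0(x,y)$ be the value of the matrix game with entries
$$M_{kl}(x,y)=H_k+\langle g^k,x-x^k\rangle+\langle q^l,y-y^k\rangle+S_{kl}/2,$$
where the row player maximizes. The coefficient of $x$ depends only on the row, so the max-min formula shows that $h_0$ is convex in $x$. The min-max formula shows likewise that it is concave in $y$. It is $A$-Lipschitz in each variable and invariant under rotation by $2\alpha$.

At $(x^k,y^k)$ we have $M_{kl}=H_k+S_{kl}/2$ and $M_{lk}=H_k-S_{lk}/2$. So $(k,k)$ is a pure saddle point with margin at least $1$. Consequently $h_0$ equals the affine function $M_{kk}$ within distance $1/(4A)$ of $(x^k,y^k)$.

Let $h$ be the convolution of $h_0$ with a standard radial mollifier of radius $1/(8A)$. It is globally convex-concave, retains the rotation invariance, and satisfies (18) with $\gamma=1$. Also, $\|\nabla^jh\|\le CA^j\le Cn^{2p}$ for $2\le j\le p$. With $n=\lfloor c\kappa^{1/(2p)}\rfloor$, the function $f$ is therefore $L$-smooth and of class $C^p$. ∎

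### B.3 Proof of Parts (a) and (b)

We now construct a polynomial $h$ of degree $O(n(\log n)^{3/2})$. Below, $T_M$ is the Chebyshev polynomial of degree $M$.

**A polynomial ramp.** Let $\varepsilon=\tan^2(\alpha/2)$, which is of order $n^{-2}$. Let $\ell$ be the increasing affine map from $[-2,1-\varepsilon]$ onto $[-1,1]$. Set
$$\phi(t)=T_M(\ell(t))/T_M(\ell(1)),\qquad M=\lceil Cn\log n\rceil.$$
We have $T_M(\ell(1))\ge\frac12e^{cM/n}$. Markov's inequality for polynomials then gives $|\phi|,|\phi'|,|\phi''|\le n^{-10}$ on $[-2,1-\varepsilon]$.

On $[1-\varepsilon,\infty)$, the function $\phi$ is positive, increasing and convex, with $\phi(1)=1$. For $t\ge1$ it satisfies $\phi'\ge1$ and $(\log\phi)'\le CMn$. Put $\varepsilon'=c/(Mn)\le\varepsilon$. On $[-2,1+\varepsilon']$ we then have $|\phi|\le1.01$, and Markov's inequality gives $|\phi'|\le CM^2$ and $|\phi''|\le CM^4$.

Define
$$a(t)=\phi(t)^4,\qquad b(t)=(1+t/100)B(t),\qquad B=(1-\phi^2)^2.$$
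These are nonnegative on $[-2,2]$, and $b(1)=b'(1)=0$. On $[1-\varepsilon,1+\varepsilon']$,
$$a''=12\phi^2\phi'^2+4\phi^3\phi'',\qquad B''=(12\phi^2-4)\phi'^2+4\phi(\phi^2-1)\phi''\le0.68\,a''.$$
On the same interval, $B'=4\phi(\phi^2-1)\phi'\le0.01a''$. Hence $b''\le0.7a''$ there.

**A nearly convex-concave polynomial.** Write $s_k=\langle x,e_k\rangle$ and $t_k=\langle y,e_k\rangle$, and let
$$h_1(x,y)=\sum_{k\text{ even}}\big[a(s_k)b(t_{k+1})-a(t_{k-1})b(s_k)\big].$$
It has degree at most $8M+1$ and satisfies
$$h_1(x,y)=-h_1(e^{i\alpha}y,e^{i\alpha}x).\tag{19}$$
Its Hessian in $x$ is
$$\nabla_x^2h_1=\sum_{k\text{ even}}\big[a''(s_k)b(t_{k+1})-a(t_{k-1})b''(s_k)\big]e_ke_k^\top.$$
On $\mathcal B(1+\varepsilon')$ we have $t_{k-1}+t_{k+1}\le2(1+\varepsilon)\cos\alpha=2(1-\varepsilon)$. There are three cases for each bracket.

- If $s_k\le1-\varepsilon$, then $a''(s_k)$ and $b''(s_k)$ are $O(n^{-20})$, and so is the bracket.
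- If $s_k>1-\varepsilon$ and $t_{k-1}\le1-\varepsilon$, the first term is nonnegative and the second is $O(n^{-40}M^4)$.
- If $s_k$ and $t_{k-1}$ both exceed $1-\varepsilon$, then $t_{k+1}\le1-\varepsilon$. So $b(t_{k+1})\ge0.97$ and $a(t_{k-1})\le1.05$. The bracket is at least $(0.97-1.05\cdot0.7)a''(s_k)\ge0$.

Thus $\nabla_x^2h_1\succeq-n^{-1}\mathbf I$ on $\mathcal B(1+\varepsilon')$. For odd $k$, differentiating the sum and using $b(1)=b'(1)=0$ gives
$$\nabla_xh_1(e_{k-1},e_k)=-e_{k+1}/100+O(1/n).$$

**Correcting the curvature.** For an integer $M'$ chosen below, define a polynomial $\psi$ by
$$\psi''(s)=T_{M'}(\sqrt s)^2/n,\qquad\psi(0)=\psi'(0)=0.$$
Set
$$h=h_1+\frac{|x|^2-|y|^2}n+\psi(|x|^2)(37-|y|^2)-\psi(|y|^2)(37-|x|^2).$$
This function also satisfies (19), so it is invariant under rotation by $2\alpha$. The added terms have gradient $O(1/n)$ on $\mathcal B(1)$. By (19), condition (18) therefore holds with $\gamma=e^{i\alpha}/100+O(1/n)$.

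On $\mathcal B(6)$,
$$\nabla_x^2h\succeq\nabla_x^2h_1+2\big(n^{-1}+\psi'(|x|^2)+\psi(|y|^2)\big)\mathbf I.$$
The right side is positive semidefinite on $\mathcal B(1+\varepsilon')$. Now let $r=\max(|x|,|y|)\in[1+\varepsilon',6]$ and $\vartheta=\operatorname{arccosh}r\ge\sqrt{\varepsilon'}$.

On $\mathcal B(1)$ we have $\|\nabla^2h_1\|\le CnM^4\le n^6$. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has absolute value at most $T_d(r)$ at $r$. Applying this along lines through $0$ gives
$$\|\nabla^2h_1(x,y)\|\le n^6e^{(8M+1)\vartheta}.$$
On the other hand, $\operatorname{arccosh}((1+r)/2)\ge\vartheta/2$ by concavity. The interval $[((1+r)/2)^2,r^2]$ has length at least $\varepsilon'$. Integrating $\psi''$ over it gives
$$\min\{\psi(r^2),\psi'(r^2)\}\ge\frac{\varepsilon'^2}{8n}e^{M'\vartheta}.$$
This dominates the previous bound for
$$M'=8M+1+\lceil C\log n/\sqrt{\varepsilon'}\rceil=O(n(\log n)^{3/2}).$$
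So $h$ is convex in $x$ on $\mathcal B(6)$. By (19), it is also concave in $y$ there.

**Choosing the parameters.** Given a large $D$, take $n=\lfloor cD/(\log D)^{3/2}\rfloor$, so that $h$ has total degree at most $D$. It is bounded by $Cn$ on the cube $[-1/2,1/2]^4$, so its coefficients are at most $e^{CD}$. Its Hessian is then at most $e^{CD}$ on the complex ball of radius $12$.

If $\kappa\ge e^{CD}$ with a larger constant, and $\eta L\ge4\pi/n$, the function $f$ of B.1 is $L$-smooth on $\mathcal B(6)$, has degree $D$, and is $1$-analytic with $R=\sqrt2$.

To make the game globally SCSC, choose a smooth map $\varpi$ from $\mathbb R^2$ into the disc of radius $6$ that has bounded derivatives and is the identity on the disc of radius $5.9$. Replace $h$ by
$$h(\varpi(x),\varpi(y))+\Omega(x)-\Omega(y).$$
Here $\Omega$ is smooth and convex, vanishes for $|x|\le5.7$, and has sufficiently large curvature for $|x|\ge5.9$. The new function is convex-concave everywhere and is unchanged on $\mathcal B(4\sqrt2)$.

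This proves (a). Taking $D=\lfloor c\log\kappa\rfloor$ proves (b). ∎
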